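# HOW STABLE CAN APPROXIMATE CONVEX MINIMIZATION BE? TIKHONOV'S RULE AND THE CONSTANT 2/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Consider the proper closed convex functions on a real Hilbert space that have a minimizer of norm at most $R$. Tikhonov's rule with parameter $\lambda$ minimizes them to within $R^2/4\lambda$, and a uniform perturbation of size $\eta$ moves its answer by at most $(2\lambda\eta)^{1/2}$. We ask whether another rule of the same accuracy can be more stable. In infinite dimension, the best possible bound is $(2c\lambda\eta)^{1/2}$ with $c=2/\mathrm e$. For deterministic rules that see the function only through $k$ resolvent evaluations, it is $c=2(1-1/2k)^{2k-1}$, and an explicit scheme attains it. The same constants are optimal, as $\lambda\to+\infty$, for the variational metric of Attouch and Wets on a ball of radius at least $2R$.*

**Résumé.** — *Nous déterminons, en dimension infinie, la meilleure stabilité sous perturbation uniforme d'une règle de minimisation convexe aussi précise que celle de Tikhonov. La constante optimale vaut $2/\mathrm e$. Elle vaut $2(1-1/2k)^{2k-1}$ pour les règles déterministes limitées à $k$ évaluations de la résolvante.*

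## 1. INTRODUCTION

Given a proper closed convex function $f$ on a real Hilbert space $H$, we are concerned with the problem

(OH) « To minimize $f$ over $H$ »,

when only an approximation of $f$ is available.

The method of A. Tikhonov [14] answers (OH) by the minimizer $J^f_\lambda0$ of $f+\|\cdot\|^2/2\lambda$. P. Tossings [15] studied its behaviour when $f$, or more generally a maximal monotone operator, is perturbed in a variational metric. She also compared it with the proximal point algorithm. For functions, her analysis rests on an estimate of H. Attouch and R. J. B. Wets [2], in which the perturbation enters through its square root.

If $f$ and $g$ have minimizers of norm at most $R$, and $d(f,g)$ is their uniform distance, Tikhonov's rule satisfies the two known inequalities

$$f(J^f_\lambda0)\le\min f+\frac{R^2}{4\lambda},\qquad \|J^f_\lambda0-J^g_\lambda0\|^2\le 2\lambda\, d(f,g).\tag{1.1}$$

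The first is the one-step case of the sharp proximal bound of [13]. The second follows from strong convexity. Among all ways of assigning to $f$ a point that satisfies the first inequality, is Tikhonov's the most stable?

It is not. Suppose that $H$ is infinite-dimensional. We prove that the factor $2\lambda$ in (1.1) can be lowered to $2c\lambda$ with $c=2/\mathrm e$, and no further. For deterministic rules that use only $k$ resolvent evaluations, the exact value of $c$ is

$$c_k=2\Big(1-\frac1{2k}\Big)^{2k-1}.$$

Thus Tikhonov's rule is optimal for one evaluation, since $c_1=1$. With two evaluations it is beaten by

$$f\longmapsto J^f_{9\lambda/32}\big(\tfrac12J^f_{3\lambda/2}0\big),$$

for which $c=27/32$. The lower bounds require no span condition on the rule.

Several earlier works are close to this question. Attouch and Wets [3] proved that the *set* of $\varepsilon$-minimizers depends on the function in a Lipschitzian way. Choosing a *point* is harder: in infinite dimension, bounded closed convex sets have no Lipschitz selection (K. Przesławski and D. Yost [12]). Trade-offs between accuracy and stability were obtained in [1], [5] and [17], up to unspecified constants and for perturbed gradients, starting points or samples. Exactly optimal proximal methods are known when accuracy is the only criterion and the steps are prescribed; see [8]. Our scheme has the form of the prox-Tikhonov methods of N. Lehdili and A. Moudafi [10] and H. K. Xu [16], and only its coefficients are new. We have found no earlier determination of the constants above.

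Section 2 fixes the vocabulary. Section 3 introduces the scheme and section 4 proves its optimality. Section 5 passes to the variational metric, and section 6 compares the scheme with the two algorithms discussed in [15]. Section 7 treats perturbed constraint sets.

**Convention.** The numbers $R$ and $\lambda$ are strictly positive. We write $\Gamma$ for the set of proper closed convex functions on $H$, and $\Gamma_R$ for those having a minimizer of norm at most $R$. The indicator function of a set $C$ is $\Psi_C$.

## 2. METRICS AND RULES

For $f\in\Gamma$ and $\mu>0$, let $J^f_\mu=(I+\mu\partial f)^{-1}$ and

$$f_\mu(x)=\min_{y\in H}\Big[f(y)+\frac1{2\mu}\|y-x\|^2\Big].$$

We use the following standard facts [4]. The map $J_\mu^f$ is nonexpansive. The function $f_\mu$ is convex and differentiable. If $p\in\partial f(x)$, then $\nabla f_\mu(x+\mu p)=p$.

**DEFINITION 2.1:** *For $f,g\in\Gamma$, the uniform distance and the variational metric of* [2] *are*

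$$d(f,g)=\inf\{\eta\ge0: f\le g+\eta,\ g\le f+\eta\},\qquad d_{\mu,\rho}(f,g)=\sup_{\|x\|\le\rho}|f_\mu(x)-g_\mu(x)|.$$

The first may be infinite, and $d_{\mu,\rho}\le d$.

**DEFINITION 2.2:** *A rule is any map $\Phi:\Gamma_R\to H$.*

(i) *It is $\lambda$-accurate if $f(\Phi f)\le\min f+R^2/4\lambda$ for all $f\in\Gamma_R$.*

(ii) *It is a $k$-step rule if it is computed as follows. For $j=1,\dots,k$, a pair $(\tau_j,v_j)\in\,]0,+\infty[\,\times H$ is chosen as a function of $z_1,\dots,z_{j-1}$, and $z_j=J^f_{\tau_j}v_j$ is evaluated. Then $\Phi f$ is a function of $z_1,\dots,z_k$. These functions are arbitrary but do not depend on $f$.*

(iii) *Its modulus and its stability constant are*

$$\omega_\Phi(\eta)=\sup\{\|\Phi f-\Phi g\|: f,g\in\Gamma_R,\ d(f,g)\le\eta\},\qquad c(\Phi)=\sup_{\eta>0}\frac{\omega_\Phi(\eta)^2}{2\lambda\eta}.$$

The next lemma describes the effect of a perturbation on one resolvent evaluation.

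**LEMMA 2.3:** *Let $f,g\in\Gamma$, $x=J^f_\nu u$, $y=J^g_\nu v$, $r=\|x-y\|$ and $b=\|u-v\|$.*

(i) *We have $r(r-b)\le2\nu\,d(f,g)$.*

*Assume moreover that $0<\sigma=\mu/\nu\le1/2$, and set $X=x+\sigma(u-x)$ and $Y=y+\sigma(v-y)$.*

(ii) *If $\|X\|\le\rho$ and $\|Y\|\le\rho$, then $(1-\sigma)\,r(r-b)\le2\nu\,d_{\mu,\rho}(f,g)$.*

(iii) *If $t>0$, $\|X\|+t\le\rho$ and $4\nu\,d_{\mu,\rho}(f,g)+2tb<t^2$, then $\|Y\|\le\rho$.*

*Proof:* Set $p=(u-x)/\nu\in\partial f(x)$ and $p'=(v-y)/\nu\in\partial g(y)$. Set also $D=x-y$ and $E=\nu(p'-p)=D-(u-v)$.

(i) Suppose that $d(f,g)$ is finite. Adding the two subgradient inequalities gives

$$\langle p'-p,x-y\rangle\le (f-g)(y)-(f-g)(x)\le2\,d(f,g).$$

It remains to note that $\langle E,D\rangle\ge r^2-br$.

(ii) We have $\nabla f_\mu(X)=p$, $\nabla g_\mu(Y)=p'$ and $X-Y=D-\sigma E$. The same addition, applied to $f_\mu$ and $g_\mu$, gives

$$\langle E,D\rangle-\sigma\|E\|^2\le2\nu\,d_{\mu,\rho}(f,g).$$

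We may suppose that $r\ge b$. Since $2\langle E,D\rangle=r^2-b^2+\|E\|^2$ and $\|E\|\ge r-b$, the left-hand side is at least

$$\tfrac12(r^2-b^2)+(\tfrac12-\sigma)(r-b)^2=(r-b)\big(r-\sigma(r-b)\big)\ge(1-\sigma)\,r(r-b).$$

(iii) Put $\kappa=\nu-\mu$. The points $X$ and $Y$ minimize $F=f_\mu+\|\cdot-u\|^2/2\kappa$ and $G=g_\mu+\|\cdot-v\|^2/2\kappa$ respectively, since the gradients vanish there.

Suppose that $\|Y-X\|>t$, and take $Z\in[X,Y]$ with $\|Z-X\|=t$. Then $G(Z)\le G(X)$ and $F(Z)\ge F(X)+t^2/2\kappa$. Hence

$$\frac{t^2}{2\kappa}\le(F-G)(Z)-(F-G)(X)\le2\,d_{\mu,\rho}(f,g)+\frac{tb}\kappa,$$

contrary to the hypothesis. Therefore $\|Y\|\le\|X\|+t\le\rho$. ■

## 3. AN EXPLICIT $k$-STEP RULE

Fix $k\in\mathbb N^*$ and set, for $1\le j\le k$,

$$q=1-\frac1{2k},\qquad\theta_j=\frac{2j-2}{2j-1}\,q,\qquad\nu_j=\frac{2\lambda\,q^{2j-1}}{2j-1}.$$

For $f\in\Gamma$, define

$$x_0=0,\qquad x_j=J^f_{\nu_j}(\theta_jx_{j-1})\quad(1\le j\le k),\qquad\Phi_{k,\lambda}f=x_k.\tag{3.1}$$

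The scheme does not involve $R$, and $\Phi_{1,\lambda}f=J^f_\lambda0$.

**THEOREM 3.1:** *Let $f,g\in\Gamma$, and let $(x_j)$ and $(y_j)$ be generated from them by* (3.1). *Then, for $1\le j\le k$,*

$$f(x_j)\le f(z)+\frac{\|z\|^2}{4\lambda},\qquad\forall z\in H,\tag{3.2}$$

$$\|x_j-y_j\|^2\le4\lambda\,q^{2j-1}\,d(f,g).\tag{3.3}$$

*In particular, $\Phi_{k,\lambda}$ is $\lambda$-accurate for every $R$, and $c(\Phi_{k,\lambda})\le c_k$.*

*Proof:* **[1]** *Accuracy.* Take $z\in\operatorname{dom}f$. Since $\theta_1=0$, we may replace $x_0$ by $z$ without changing $x_1,\dots,x_k$. Put $a_j=q^{-j}x_j$ and

$$p_j=\frac{\theta_jx_{j-1}-x_j}{\nu_j}\in\partial f(x_j).$$

Then

$$2\lambda\,p_j=q^{1-j}\big[(2j-2)a_{j-1}-(2j-1)a_j\big],\qquad x_j-x_{j-1}=q^{j-1}(qa_j-a_{j-1}).$$

With $m_j=(j-1)q+j-\frac12>0$, we obtain

$$\begin{aligned}2\lambda\langle p_j,x_j-x_{j-1}\rangle&=-(2j-2)\|a_{j-1}\|^2-(2j-1)q\,\|a_j\|^2+2m_j\langle a_{j-1},a_j\rangle\\&=\frac{k-j+1}{2k}\|a_{j-1}\|^2-\frac{k-j}{2k}\|a_j\|^2-m_j\|a_j-a_{j-1}\|^2.\end{aligned}$$

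As $f(x_j)-f(x_{j-1})\le\langle p_j,x_j-x_{j-1}\rangle$, the quantity

$$f(x_j)+\frac{k-j}{4k\lambda}\|a_j\|^2$$

is nonincreasing in $j$. Its value at $j=0$ is the right-hand side of (3.2).

**[2]** *Stability.* Return to $x_0=y_0=0$. Put $r_j=\|x_j-y_j\|$ and, for a given $\eta\ge0$, put $\bar r_j=(4\lambda q^{2j-1}\eta)^{1/2}$. We claim that

$$r_{j-1}\le\bar r_{j-1}\quad\text{and}\quad r_j(r_j-\theta_jr_{j-1})\le2\nu_j\eta\qquad\Longrightarrow\qquad r_j\le\bar r_j.\tag{3.4}$$

Indeed, $\theta_j\bar r_{j-1}=\frac{2j-2}{2j-1}\bar r_j$. So $r_j>\bar r_j$ would give

$$r_j(r_j-\theta_jr_{j-1})\ge\frac{r_j^2}{2j-1}>\frac{\bar r_j^2}{2j-1}=2\nu_j\eta.$$

If $\eta=d(f,g)$ is finite, lemma 2.3 (i) supplies the second premise of (3.4). Inequality (3.3) follows by induction. ■

We shall also need a bound on the iterates. If $p\in\partial f(z)$, then $z=J^f_{\nu_j}(z+\nu_jp)$, whence

$$\|x_j-z\|\le\theta_j\|x_{j-1}-z\|+(1-\theta_j)\|z\|+\nu_j\|p\|.$$

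Since $\nu_j\le2\lambda/(2j-1)\le2\lambda(1-\theta_j)$, induction yields

$$\|x_j-z\|\le\|z\|+2\lambda\|p\|,\qquad0\le j\le k.\tag{3.5}$$

**COROLLARY 3.2:** *There is a map $\Phi_{\infty,\lambda}:\Gamma\to H$ such that, for all $f,g\in\Gamma$ and $z\in H$,*

$$f(\Phi_{\infty,\lambda}f)\le f(z)+\frac{\|z\|^2}{4\lambda},\qquad\|\Phi_{\infty,\lambda}f-\Phi_{\infty,\lambda}g\|^2\le\frac{4\lambda}{\mathrm e}\,d(f,g).$$

*Proof:* By (3.5), the sequence $(\Phi_{k,\lambda}f)_k$ is bounded for each $f$. Take its weak limit along a free ultrafilter on $\mathbb N^*$, the same for all $f$. The numbers $c_k=2(1+\frac1{2k-1})^{-(2k-1)}$ decrease to $2/\mathrm e$. We conclude by the weak lower semicontinuity of $f$ and of the norm. ■

## 4. OPTIMALITY

In this section, $H$ is infinite-dimensional. We test a rule on a family of functions indexed by the vertices of a cube of large dimension.

Let $W$ be the set of finite subsets of $\mathbb N^*$, and write $A\sim B$ when the symmetric difference $A\triangle B$ has exactly one element. Choose an orthonormal family $(h_S)_{S\in W}$ in $H$. For $0<\gamma<1$, set

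$$u_A=\sum_{S\subset A}\gamma^{|A\setminus S|}(1-\gamma^2)^{|S|/2}\,h_S,\qquad A\in W.$$

The binomial formula gives the classical kernel

$$\langle u_A,u_B\rangle=\gamma^{|A\triangle B|}.$$

Consider the closed convex cone

$$P=\{x\in H:\langle x,u_B\rangle\ge\gamma\langle x,u_A\rangle\ \text{ whenever }A\sim B\}.\tag{4.1}$$

It contains every $u_A$. For $x\in P$, using (4.1) twice gives $\langle x,u_A\rangle\ge\gamma^2\langle x,u_A\rangle$. Hence $\langle x,u_A\rangle\ge0$.

The following lemma uses an averaging over the edges of the cube, in the manner of P. Enflo [7].

**LEMMA 4.1:** *Assume the points $x_A$, $A\subset\{1,\dots,n\}$, satisfy $\|x_A\|\le M$ and $\langle x_A,u_A\rangle\ge s$. Then*

$$\max_{A\sim B}\|x_A-x_B\|\ge s\sqrt{2(1-\gamma)}-\frac{2M}{\sqrt n}.$$

*Proof:* Call the maximum $\omega$, and put $A^i=A\triangle\{i\}$. The $n$ vectors $u_{A^i}-\gamma u_A$ are pairwise orthogonal, with squared norm $1-\gamma^2$. Moreover,

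$$\sum_{i=1}^n(u_A-u_{A^i})=n(1-\gamma)u_A-\sum_{i=1}^n(u_{A^i}-\gamma u_A).$$

It follows that

$$\sum_{i=1}^n\langle x_A,u_A-u_{A^i}\rangle\ge n(1-\gamma)s-M\sqrt{n(1-\gamma^2)}.$$

Let $\mathbb E$ denote the average over $A\subset\{1,\dots,n\}$. Exchanging $A$ and $A^i$, we see that

$$\mathbb E\langle x_A,u_A-u_{A^i}\rangle=\tfrac12\,\mathbb E\langle x_A-x_{A^i},u_A-u_{A^i}\rangle\le\omega\sqrt{(1-\gamma)/2}.$$

Combining the last two inequalities gives $\omega\ge s\sqrt{2(1-\gamma)}-M\sqrt{2(1+\gamma)/n}$. ■

**THEOREM 4.2:** *Assume $H$ is infinite-dimensional and $\Phi$ is a $\lambda$-accurate rule. Put $\varepsilon=R^2/4\lambda$. Then*

$$\omega_\Phi(\eta)^2\ge\frac2{\mathrm e}R^2\big(1-\mathrm e^{-\eta/(2\varepsilon)}\big),\qquad\forall\eta>0.\tag{4.2}$$

*If, moreover, $\Phi$ is a $k$-step rule, then, with $q=1-1/2k$,*

$$\omega_\Phi(\eta)^2\ge2q^{2k}R^2\big(1-\mathrm e^{-\eta/(2q\varepsilon)}\big),\qquad\forall\eta>0.\tag{4.3}$$

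*Proof:* We proceed in four steps. The third is a resisting oracle argument in the sense of [11].

**[1]** *The test functions.* Let $\alpha>0$, take $\gamma=\mathrm e^{-\eta/\alpha}$, and let $K=\{x\in P:\|x\|\le R\}$. Define

$$f^A(x)=\alpha\ln\frac R{\langle x,u_A\rangle}\quad\text{if }x\in K\text{ and }\langle x,u_A\rangle>0,$$

and $f^A(x)=+\infty$ otherwise. This function is closed, convex and nonnegative, and it vanishes at $Ru_A$. So $f^A\in\Gamma_R$. By (4.1),

$$d(f^A,f^B)\le\alpha\ln(1/\gamma)=\eta\quad\text{whenever }A\sim B.$$

Put $x_A=\Phi f^A$. Accuracy forces $x_A\in K$. Lemma 4.1, with $M=R$ and $n\to+\infty$, shows that, for $s>0$,

$$\langle x_A,u_A\rangle\ge s\ \text{ for all }A\in W\qquad\Longrightarrow\qquad\omega_\Phi(\eta)^2\ge2s^2\big(1-\mathrm e^{-\eta/\alpha}\big).\tag{4.4}$$

**[2]** *Arbitrary rules.* The inequality $f^A(x_A)\le\varepsilon$ gives $\langle x_A,u_A\rangle\ge R\,\mathrm e^{-\varepsilon/\alpha}$. Taking $\alpha=2\varepsilon$ in (4.4) proves (4.2).

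**[3]** *A function that a $k$-step rule cannot distinguish from $f^A$.* Fix $A$ and write $u=u_A$. Let $z_j=J^{f^A}_{\tau_j}v_j$, $1\le j\le k$, be the evaluations made by $\Phi$ on $f^A$. Put $s_j=\langle z_j,u\rangle\in\,]0,R]$. The first-order optimality condition for $z_j$ on $K$ reads

$$-\frac\alpha{s_j}\langle u,z-z_j\rangle\ge\frac1{\tau_j}\langle v_j-z_j,z-z_j\rangle,\qquad\forall z\in K.\tag{4.5}$$

Let $t_1<\dots<t_m$, with $m\le k$, be the distinct values of the $s_j$. Put $t_{m+1}=R$; the equality $t_m=t_{m+1}$ is allowed. Let $\varphi$ be the continuous function on $[t_1,R]$ that vanishes at $R$ and has slope $-\alpha/t_i$ on $[t_i,t_{i+1}]$. Extend it by $+\infty$ outside $[t_1,R]$.

The slopes increase, so $\varphi$ is closed and convex, and $-\alpha/t_i\in\partial\varphi(t_i)$ for $1\le i\le m$. The function

$$\tilde f=\varphi(\langle\cdot,u\rangle)+\Psi_K$$

is nonnegative and vanishes at $Ru$, so it belongs to $\Gamma_R$. By (4.5), for all $z\in K$,

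$$\tilde f(z)\ge\tilde f(z_j)-\frac\alpha{s_j}\langle u,z-z_j\rangle\ge\tilde f(z_j)+\frac1{\tau_j}\langle v_j-z_j,z-z_j\rangle.$$

This means that $z_j=J^{\tilde f}_{\tau_j}v_j$. By induction on $j$, the rule makes the same evaluations on $\tilde f$ as on $f^A$. Hence $\Phi\tilde f=x_A$, and accuracy gives $\tilde f(x_A)\le\varepsilon$.

**[4]** *Conclusion for $k$-step rules.* By [3], the number $s=\langle x_A,u\rangle$ lies in some interval $[t_i,t_{i+1}]$, and

$$\varepsilon\ge\varphi(s)\ge\alpha\Big[\Big(\frac{t_{i+1}}s-1\Big)+\sum_{l=i+1}^m\Big(\frac{t_{l+1}}{t_l}-1\Big)\Big].$$

The bracket involves at most $k$ ratios, whose product is $R/s$. Add ratios equal to $1$ until there are exactly $k$. The inequality of arithmetic and geometric means then gives

$$\varepsilon\ge\alpha k\big[(R/s)^{1/k}-1\big].$$

Take $\alpha=2q\varepsilon$. Then $(R/s)^{1/k}\le1+\frac1{2k-1}=1/q$, that is, $s\ge q^kR$. This holds for every $A$, so (4.4) gives (4.3). ■

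We can now answer the question of the introduction.

**THEOREM 4.3:** *Assume $H$ is infinite-dimensional. Then*

(i) *the minimum of $c(\Phi)$ over all $\lambda$-accurate rules is $2/\mathrm e$;*

(ii) *the minimum of $c(\Phi)$ over all $\lambda$-accurate $k$-step rules is $c_k$, and it is attained by* (3.1).

*Both statements remain true if $c(\Phi)$ is replaced by $\liminf_{\eta\to0}\omega_\Phi(\eta)^2/(2\lambda\eta)$.*

*Proof:* As $\eta\to0$, the right-hand sides of (4.2) and (4.3) are equivalent to $2(2/\mathrm e)\lambda\eta$ and $2c_k\lambda\eta$ respectively. Corollary 3.2 and theorem 3.1 give the matching upper bounds. ■

In particular, no $\lambda$-accurate rule has a Hölder exponent greater than $1/2$ in infinite dimension. Knowing $R$ is also of no help, since the optimal rules do not use it.

*Remark 4.4:* If $W$ is replaced by the set of subsets of $\{1,\dots,n\}$, the construction needs only $\dim H\ge2^n$. The resulting lower bounds on $\omega_\Phi(\eta)$ lose the term $2R/\sqrt n$. Hence $2/\mathrm e$ and $c_k$ are also the limits of the optimal constants in $\mathbb R^N$ as $N\to+\infty$. We do not determine these constants for a fixed $N$.

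*Remark 4.5:* Smoothness does not help for large $\lambda$. Suppose that $\Phi$ is defined and $\lambda$-accurate only on those functions of $\Gamma_R$ that have a $(1/\mu)$-Lipschitz gradient, where $2\mu<\lambda$.

Apply the proof of theorem 4.2 to the map $f\mapsto\Phi(f_\mu)$. We have $d(f_\mu,g_\mu)\le d(f,g)$. The number of steps is unchanged, because

$$J^{f_\mu}_\tau v=v+\frac{\tau}{\tau+\mu}\big(J^f_{\tau+\mu}v-v\big).$$

Finally, $\Phi(f_\mu)$ lies within $\sqrt{2\mu\varepsilon}$ of an $\varepsilon$-minimizer of $f$, namely $J^f_\mu\Phi(f_\mu)$.

So $M$ increases, and $s$ decreases, by at most $\sqrt{2\mu\varepsilon}=R\sqrt{\mu/(2\lambda)}$. Since $q^k\ge1/2$ and $\mathrm e^{-1/2}\ge1/2$, the lower bounds $c_k$ and $2/\mathrm e$ survive with the factor $(1-\sqrt{2\mu/\lambda})^2$.

## 5. PERTURBATIONS IN THE VARIATIONAL METRIC

A finite uniform distance requires two functions to have the same domain. The metric $d_{\mu,\rho}$ used in [15] does not. We show that it leads to the same constants as $\lambda\to+\infty$. Note that the smallest step in (3.1) is $\nu_k=c_k\lambda/(2k-1)$.

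**THEOREM 5.1:** *Let $f\in\Gamma_R$, $g\in\Gamma$, $\rho\ge2R$ and $0<2\mu\le\nu_k$. Assume one of the following:*

(i) $g\in\Gamma_R$;

(ii) $64\,\lambda\,d_{\mu,\rho}(f,g)<(\rho-2R)^2$.

*Then*

$$\|\Phi_{k,\lambda}f-\Phi_{k,\lambda}g\|^2\le\frac{2c_k\lambda}{1-\mu/\nu_k}\,d_{\mu,\rho}(f,g).$$

*Proof:* Put $\eta=d_{\mu,\rho}(f,g)/(1-\mu/\nu_k)$, so that $\eta\le2\,d_{\mu,\rho}(f,g)$. In the notation of (3.4), we prove by induction that $r_j\le\bar r_j$.

Suppose that $r_{j-1}\le\bar r_{j-1}$. Apply lemma 2.3 with $\nu=\nu_j$, $u=\theta_jx_{j-1}$ and $v=\theta_jy_{j-1}$. By (3.5) with $p=0$, all the iterates for $f$ have norm at most $2R$. Hence $\|X\|\le2R$.

In case (i), the same argument gives $\|Y\|\le2R$. In case (ii), put $t=\rho-2R$. Both $b^2$ and $4\nu_j\,d_{\mu,\rho}(f,g)$ are at most $8\lambda\,d_{\mu,\rho}(f,g)$, which is less than $t^2/8$. Thus

$$4\nu_j\,d_{\mu,\rho}(f,g)+2tb<\Big(\frac18+\frac1{\sqrt2}\Big)t^2<t^2,$$

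and lemma 2.3 (iii) gives $\|Y\|\le\rho$.

In both cases, lemma 2.3 (ii) supplies the second premise of (3.4). Therefore $r_j\le\bar r_j$. ■

**COROLLARY 5.2:** *Assume $H$ is infinite-dimensional, and fix $\mu>0$ and $\rho\ge2R$. Define the stability constant with $d_{\mu,\rho}$ in place of $d$. As $\lambda\to+\infty$, its infimum over the $\lambda$-accurate $k$-step rules tends to $c_k$. Its infimum over all $\lambda$-accurate rules tends to $2/\mathrm e$.*

*Proof:* Since $d_{\mu,\rho}\le d$, the lower bounds of theorem 4.3 hold for every $\lambda$. Theorem 5.1 bounds the upper limits by $c_k$ for each $k$, and $c_k\to2/\mathrm e$. ■

The principal merit of Tikhonov's algorithm is its strong convergence to the solution of minimal norm. The new scheme keeps this property.

**THEOREM 5.3:** *Let $f,f^n\in\Gamma$. Suppose that* (OH) *has a solution, and let $\bar x$ be its solution of minimal norm. Assume*

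(i) $\lambda_n\to+\infty$, $k_n\in\mathbb N^*$ *and* $k_n/\lambda_n\to0$;

(ii) $\lambda_n\,d_{\mu,\rho}(f^n,f)\to0$ *for some $\mu>0$ and some $\rho>2\|\bar x\|$;*

(iii) $\|e_n\|\to0$.

*Then $\Phi_{k_n,\lambda_n}f^n+e_n$ converges strongly to $\bar x$.*

*Proof:* **[1]** *Removal of the perturbation.* Choose $R$ with $\|\bar x\|<R<\rho/2$. By (i), the smallest step of $\Phi_{k_n,\lambda_n}$ tends to infinity. Theorem 5.1 (ii) therefore applies for large $n$, and shows that

$$\|\Phi_{k_n,\lambda_n}f^n-\Phi_{k_n,\lambda_n}f\|\to0.$$

**[2]** *The unperturbed scheme.* Fix $n$, and let $x_1,\dots,x_{k_n}$ be the iterates for $f$. Monotonicity of $\partial f$ gives $\langle\theta_jx_{j-1}-x_j,\,x_j-\bar x\rangle\ge0$, that is,

$$\|x_j-\bar x\|^2\le\theta_j\langle x_{j-1}-\bar x,\,x_j-\bar x\rangle+(1-\theta_j)\langle\bar x,\,\bar x-x_j\rangle.$$

Let $\xi_n$ be one of these iterates that is farthest from $\bar x$. Since $\theta_1=0$ and $\theta_j<1$, the inequality written at the corresponding index yields

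$$\|\Phi_{k_n,\lambda_n}f-\bar x\|^2\le\|\xi_n-\bar x\|^2\le\langle\bar x,\,\bar x-\xi_n\rangle.$$

The sequence $(\xi_n)$ is bounded by (3.5), and $f(\xi_n)\to\min f$ by (3.2). So each of its weak cluster points $\xi$ solves (OH). As $\bar x$ is the projection of $0$ on the solution set, $\langle\bar x,\bar x-\xi\rangle\le0$. Hence $\limsup\langle\bar x,\bar x-\xi_n\rangle\le0$, and the result follows. ■

*Remark 5.4:* Corollary 6.6 of [15] corresponds to $k_n=1$ and assumes that $\lambda_n[d_{1,\rho}(f^n,f)]^{1/2}\to0$ for every $\rho$. Hypothesis (ii) is weaker. It is the usual kind of coupling between the error and the parameter in Tikhonov's method, and we claim no novelty for the case $k_n=1$.

## 6. COMPARISON WITH THE TIKHONOV AND PROXIMAL POINT ALGORITHMS

The optimal constants have the following values, to three decimals.

| $k$ | 1 | 2 | 3 | 5 | 10 | unrestricted |
|---|---|---|---|---|---|---|
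| constant | 1 | 0.844 | 0.804 | 0.775 | 0.755 | 0.736 |

Thus, at equal accuracy, the worst-case displacement of Tikhonov's rule exceeds the optimum by the factor $\sqrt{\mathrm e/2}\approx1.166$. The scheme (3.1) does not cure the bad conditioning discussed in [15], since its first step $\nu_1$ lies between $\lambda$ and $2\lambda$.

Step $j$ of (3.1) minimizes

$$f(x)+\frac{1-\theta_j}{2\nu_j}\|x\|^2+\frac{\theta_j}{2\nu_j}\|x-x_{j-1}\|^2,\qquad\text{where}\quad\frac{1-\theta_j}{\nu_j}=\frac{1+(j-1)/k}{2\lambda q^{2j-1}}.$$

The weight of the Tikhonov term therefore *increases* with $j$, whereas in [10] and [16] it is made to vanish. Proximal steps alone bring no gain.

**PROPOSITION 6.1:** *Assume $H\ne\{0\}$, and let $\Phi f=J^f_{\tau_k}\cdots J^f_{\tau_1}0$, where the steps $\tau_j>0$ are fixed. If $\Phi$ is $\lambda$-accurate, then $c(\Phi)\ge1$.*

*Proof:* Let $\Lambda=\sum\tau_j$, and let $h$ be a unit vector. For $a>0$, put

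$$f^\pm=\mp a\langle h,\cdot\rangle+\Psi_{[-Rh,Rh]}.\tag{6.1}$$

Then $\Phi f^\pm=\pm\min(a\Lambda,R)\,h$ and $d(f^+,f^-)=2aR$.

For $a=R/2\Lambda$, the error in value is $R^2/4\Lambda$, so accuracy requires $\Lambda\ge\lambda$. For $a=R/\Lambda$, we have $\|\Phi f^+-\Phi f^-\|^2=2\Lambda\,d(f^+,f^-)$. Hence $c(\Phi)\ge\Lambda/\lambda\ge1$. ■

*Remark 6.2:* The other variational metric of [15],

$$\delta_{\mu,R}(T,T')=\sup_{\|x\|\le R}\|J^T_\mu x-J^{T'}_\mu x\|,$$

behaves differently. Let $H\ne\{0\}$ and $\lambda\ge\mu$, and consider maximal monotone operators having a zero of norm at most $R$. Ask for a point $x$ with $\operatorname{dist}(0,Tx)\le R/\lambda$.

The point $x=J^T_\lambda0$ qualifies, since $\|x\|\le R$ and $-x/\lambda\in Tx$. The identity $x=J^T_\mu((1-\mu/\lambda)x)$ shows that it depends on $T$ with Lipschitz constant $\lambda/\mu$.

No rule does better. For $T^\pm=\partial f^\pm$, with $f^\pm$ as in (6.1) and $a>R/\lambda$, the only admissible answers are $\pm Rh$, while $\delta_{\mu,R}(T^+,T^-)\le2\mu a$. It suffices to let $a$ decrease to $R/\lambda$. Tikhonov's rule is thus exactly optimal in this setting.

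## 7. APPLICATION TO VARIATIONAL APPROXIMATION

In the variational approximation of [15, section 7], it is the constraint set that is perturbed. The estimate used there (proposition 2.6) involves the square root of a Hausdorff distance. Consider the simplest case, $f=\Psi_C$, in which Tikhonov's rule returns the point of minimal norm of $C$.

The square-root continuity of this point is classical; see J. W. Daniel [6]. The cone (4.1) shows that no other choice of a point of $C$ has a smaller modulus.

**THEOREM 7.1:** *Assume $H$ is infinite-dimensional and $0<t<R$. Let $\mathcal C_R$ be the family of closed convex sets, bounded or not, that contain a point of norm at most $R$. For every map $\pi:\mathcal C_R\to H$ such that $\pi(C)\in C$ for all $C$,*

$$\sup\{\|\pi(C)-\pi(C')\|: C,C'\in\mathcal C_R,\ \operatorname{haus}(C,C')\le t\}\ge\sqrt{2Rt}.$$

*Equality holds when $\pi(C)$ is the point of minimal norm of $C$.*

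*Proof:* **[1]** *The point of minimal norm.* Let $x$ and $x'$ be the points of minimal norm of $C$ and $C'$. Choose $z\in C$ with $\|z-x'\|\le t$. Since $\langle x,z-x\rangle\ge0$, we have $\langle x,x-x'\rangle\le Rt$. Adding the symmetric inequality gives $\|x-x'\|^2\le2Rt$.

**[2]** *The lower bound.* Let $\omega$ be the supremum, which we may suppose finite. Take $\gamma=1-t/R$ in (4.1), and put

$$C_A(r)=\{x\in P:\langle x,u_A\rangle\ge r\},\qquad0\le r\le R.$$

These sets contain $Ru_A$, so they belong to $\mathcal C_R$. Also $C_A(0)=P$.

Translation along $u_A$ shows that $\operatorname{haus}(C_A(r),C_A(r'))\le|r-r'|$. The points $x_A=\pi(C_A(R))$ therefore satisfy

$$\|x_A\|\le\|\pi(P)\|+\lceil R/t\rceil\,\omega,\qquad\forall A\in W.$$

If $A\sim B$ and $x\in C_A(R)$, then $x+tu_B\in P$ and

$$\langle x+tu_B,u_B\rangle\ge\gamma R+t=R.$$

By symmetry, $\operatorname{haus}(C_A(R),C_B(R))\le t$, so that $\|x_A-x_B\|\le\omega$. Lemma 4.1, with $s=R$ and $n\to+\infty$, gives

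$$\omega\ge R\sqrt{2(1-\gamma)}=\sqrt{2Rt}.\qquad■$$

*Remark 7.2:* L. V. Kovalev [9] recently found the sharp constant $\sqrt{8\mathrm e}$ for extending Lipschitz maps whose values are bounded closed convex subsets of an infinite-dimensional Hilbert space. His extremal example, built on trees, also uses logarithmic profiles. His result concerns set-valued extension, and it is not used here.
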